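# The Complexity of Epistemic Privacy for Independent Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epistemic privacy framework of Evfimievski, Fagin, and Woodruff, disclosing a property $B$ is safe for an audited property $A$ when no admissible prior has $P[A\mid B]>P[A]$. We study the cost of testing this condition when the admissible priors are those that make all database records independent.

If $A$ and $B$ are listed explicitly as subsets of the $N$ possible databases, the known test runs in time $N^{O(\log\log N)}$. Assuming the Exponential Time Hypothesis, we prove that this is optimal up to the constant in the exponent. If $A$ and $B$ are queries, and safety is required over every finite domain, we prove that the problem is undecidable, already for Boolean combinations of conjunctive queries over unary and binary relations. When negated atoms are allowed, no algorithm can even separate safe disclosures from those that take some user's confidence from nearly 0 to nearly 1. The first two results rest on a transfer theorem, which converts any inequality $\mathbf E[\phi]\,\mathbf E[\gamma]\le\mathbf E[\eta]$ for integer-valued functions of independent records into an exactly equivalent privacy predicate.

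**Additional Key Words and Phrases:** Auditing, correlation inequalities, conjunctive queries, product distributions, Exponential Time Hypothesis, undecidability

## 1. Introduction

A definition of privacy is useful to an auditor only to the extent that she can check it. Suppose that Alice has queried a hospital database and learned a fact $B$, and that Bob later asks whether this made a sensitive fact $A$ more credible to her. The auditor does not know what Alice believed beforehand. She therefore fixes a family of plausible priors, and clears the query if

$$P[A\cap B]\ \le\ P[A]\,P[B] \tag{1}$$

for every prior $P$ in the family. This is the *epistemic privacy* of Evfimievski, Fagin, and Woodruff [2010]. The standard choice of family is the *product distributions*, under which each record is present with its own probability, independently of the others.

The auditor may face this problem in two forms. She may be given a fixed list of possible records, together with the databases that satisfy $A$ and $B$. Or she may be given two queries, and wish to certify them once for databases of every size. This article determines the complexity of the first problem, under a standard assumption, and shows that the second has no algorithmic solution.

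### 1.1. Privacy Tests for Independent Records

Miklau and Suciu [2004] studied *perfect secrecy*, which demands equality in (1). For product distributions, it holds exactly when no record is critical for both properties, where a record is critical for a property if inserting it into some database changes the truth value. This can be checked in polynomial time on explicit sets. It is also decidable for the query classes considered here (Remark 5.7).

The one-sided condition (1) clears many more queries, but it has no known characterization of this kind. Evfimievski et al. [2010] gave sufficient combinatorial conditions, including their *cancellation criterion*, which they hoped to apply to query expressions. They also showed that this criterion is incomplete: in one of their examples, the two sides of (1) differ by $p_3(1-p_3)(p_1-p_2)^2$. For a complete test they turned to real algebraic geometry [Basu et al. 1996]. They obtained running time $N^{O(\log\log N)}$, where $N=2^n$ is the number of databases on $n$ records. Their hardness theorem concerns a specially constructed family of priors. To our knowledge, no superpolynomial lower bound was known for product distributions on explicit sets, and decidability for conjunctive queries and their Boolean combinations had not been settled.

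Existing results about polynomial inequalities do not answer these questions. NP-hardness in $n$ variables says little when the input already has length $2^n$. Inequalities between *counts* of query answers are known to be undecidable [Ioannidis and Ramakrishnan 1995; Konstantinidis and Li 2026], as are linear inequalities between subgraph densities [Hatami and Norine 2011]. But (1) involves two yes-or-no properties and no coefficients. One would like to create coefficients by adding records that serve as fair coins. The difficulty is that the prior chooses the biases of these records too.

### 1.2. Summary of Results

Section 3 removes this difficulty. We construct a fixed block of records that simulates fair coins exactly, in the sense that a prior seeking a violation gains nothing by biasing them. This gives the transfer theorem (Theorem 3.5). If $\phi,\gamma,\eta$ are integer-valued and bounded by $W$, then the validity of $\mathbf E[\phi]\mathbf E[\gamma]\le\mathbf E[\eta]$ for all product distributions is equivalent to an instance of (1) with $O(\log W)$ extra records.

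Section 4 treats explicit sets. Under the Exponential Time Hypothesis, no deterministic test runs in time $N^{o(\log\log N)}$ (Theorem 4.1). Under this hypothesis, therefore, the algorithm of Evfimievski et al. is essentially optimal, and no polynomial-time refinement of the cancellation criterion is complete.

Section 5 treats queries over all finite domains, and uses no complexity assumption. Privacy is undecidable for Boolean combinations of conjunctive queries (Theorem 5.1). For unions of conjunctive queries with negated atoms, it is undecidable whether a single "no" answer is safe, even under the promise that it is either safe or an arbitrarily severe breach (Theorem 5.5).

## 2. Worlds, Priors, and Queries

**Worlds.** A *world* is a vector in $\Omega=\{0,1\}^n$, whose coordinates are called *records*. We write $AB=A\cap B$, $\bar A=\Omega-A$, and $[m]=\{1,\dots,m\}$. Logarithms are binary.

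**Priors.** Every prior in this article is a product distribution, given by a vector $p\in[0,1]^n$ of record probabilities. For $\phi:\Omega\to\mathbb R$, the expectation $\mathbf E[\phi]$ is the unique multilinear polynomial in $p$ that agrees with $\phi$ on $\{0,1\}^n$.

*Definition 2.1.* The predicate $\mathrm{Safe}(A,B)$ holds when (1) holds for every product distribution.

We use the following identity [Evfimievski et al. 2010, Proposition 3.8]:

$$P[A]P[B]-P[AB]=P[A\bar B]\,P[\bar AB]-P[AB]\,P[\bar A\bar B].\tag{2}$$

**Queries.** A *schema* is a finite set of relation symbols. Symbols of arity zero are called *flags*. Over a finite nonempty domain, the records are the ground atoms, and a Boolean query defines a set of worlds.

A *conjunctive query* is an existentially closed conjunction of relational atoms. It contains no constants, equalities, or inequalities. A conjunctive query *with negation* may also contain negated atoms, provided that every variable occurs in a positive atom.

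*Definition 2.2.* Query $A$ is *private* given query $B$ when $\mathrm{Safe}(A,B)$ holds over every finite nonempty domain.

## 3. What the Privacy Predicate Can Express

### 3.1. Inequalities Among Three Sets

We first replace the intersection in (1) by an arbitrary third set. Given $F,G,H\subseteq\Omega$, add two records $S$ and $T$, and define

$$A=\neg T\ \vee\ (S\wedge\neg H)\ \vee\ (\neg S\wedge\neg G),\qquad 
\neg B=\neg S\ \vee\ (T\wedge\neg H)\ \vee\ (\neg T\wedge\neg F).\tag{3}$$

**PROPOSITION 3.1.** *$\mathrm{Safe}(A,B)$ holds if and only if $P[F]P[G]\le P[H]$ for all product distributions on $\Omega$.*

PROOF. From (3),

$$AB=S\wedge\neg T\wedge F,\qquad \bar A\bar B=\neg S\wedge T\wedge G,\qquad \bar AB=S\wedge T\wedge H,\tag{4}$$

and $A\bar B$ contains $\neg S\wedge\neg T$. If $S$ and $T$ have probabilities $s$ and $t$, then (2) equals

$$st\,\big(P[A\bar B]\,P[H]-(1-s)(1-t)\,P[F]P[G]\big),$$

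where $(1-s)(1-t)\le P[A\bar B]\le1$. This is nonnegative if $P[F]P[G]\le P[H]$. Otherwise it is negative for small positive $s$ and $t$. □

### 3.2. Simulating Fair Coins

*Definition 3.2.* A triple $(F,G,H)$ of nonempty subsets of a cube is *$\kappa$-tight* when $P[F]P[G]\le\kappa P[H]$ for all product distributions, with equality for the uniform distribution.

Two rules follow directly. The Cartesian product of a $\kappa$-tight triple and a $\kappa'$-tight triple is $\kappa\kappa'$-tight. Also, if $H_1,\dots,H_k$ are disjoint and every $(F,G,H_i)$ is $\kappa$-tight, then $(F,G,\bigcup_i H_i)$ is $(\kappa/k)$-tight.

**LEMMA 3.3.** *Consider two records with probabilities $(1+\epsilon_1)/2$ and $(1+\epsilon_2)/2$, and let $\tau=\epsilon_1^2+\epsilon_2^2$.*

(a) *The sets $F^*=\{00,01,10\}$, $G^*=\{01,10,11\}$, $H^*=\{01,10\}$ form a $\frac98$-tight triple. Moreover,*
$$P[F^*]P[G^*]\le\tfrac98\,e^{-\tau/18}P[H^*].$$

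(b) *The triple $(\{00\},\{11\},H)$ is $\frac18$-tight both for $H=\{00,11\}$ and for $H=\{01,10\}$.*

PROOF. Let $w=P(00)P(11)=P(01)P(10)$. Then

$$\sqrt w=\tfrac14\sqrt{(1-\epsilon_1^2)(1-\epsilon_2^2)}\le\tfrac14(1-\tau/2).$$

For either set $H$ in (b), we have $P[H]\ge2\sqrt w$. Hence $w\le\frac18(1-\tau/2)P[H]$, which gives (b). For (a), expanding the product gives

$$P[F^*]P[G^*]=P[H^*]+w\le\tfrac98(1-\tau/18)P[H^*].$$

All these inequalities are equalities when $\tau=0$. □

The next lemma is the main step. It provides two disjoint versions of each of the three sets, so that all eight combinations are optimized by the same prior and have constant exactly 1. The proof uses the familiar fact that a linear code of large dual distance hides the biases of its coordinates (cf. Chor et al. [1985]).

**LEMMA 3.4 (SPLITTING).** *Some cube contains sets $F_0,F_1,G_0,G_1,H_0,H_1$ such that $F_0F_1=G_0G_1=H_0H_1=\varnothing$ and all eight triples $(F_x,G_y,H_z)$ are $1$-tight.*

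PROOF. Take $j$ pairs of records, where $j$ will be chosen large. Let $\tau_i$ be the parameter of Lemma 3.3 for pair $i$, and now write $\tau=\sum_i\tau_i$. Identify the three elements of $F^*$ with $\mathbb F_3$.

*Step 1: conditional distributions.* Suppose that $P[(F^*)^j]>0$. Conditioning on $(F^*)^j$ gives a distribution $\mu=\mu_1\times\dots\times\mu_j$ on $\mathbb F_3^j$. Put $\chi_i=3\sum_v\mu_i(v)^2-1$, which lies in $[0,2]$. As a function of the two biases of pair $i$, it is smooth near the origin and attains its minimum 0 there. Hence $\chi_i\le C\tau_i$ for an absolute constant $C$, and so $\chi:=\sum_i\chi_i\le C\tau$.

Fix an integer $d\ge2$, independent of $j$, such that

$$C\,\big((100C)^{d-2}e^{100C}/d!\big)^{1/2}\le 1/576.\tag{5}$$

*Step 2: a code.* Let $r_0$ be the least integer with $3^{r_0}>(3j)^d$. Choose $u_1,\dots,u_j\in\mathbb F_3^{r_0}$ greedily, so that none is a linear combination of at most $d-2$ earlier ones. This is possible because there are at most $(3j)^d$ such combinations. The subspace

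$$\mathcal C=\{(v\cdot u_1,\dots,v\cdot u_j):v\in\mathbb F_3^{r_0}\}$$

has dimension $r=O(\log j)$. Every nonzero vector orthogonal to $\mathcal C$ has at least $d$ nonzero coordinates.

We claim that every union $X$ of cosets of $\mathcal C$ with density $\theta=|X|/3^j\ge1/16$ satisfies

$$P[X]\le\theta\,e^{\tau/36}\,P[(F^*)^j].\tag{6}$$

This is immediate if $P[(F^*)^j]=0$. It is also immediate if $\tau\ge100$, since $e^{100/36}>16$.

In the remaining case, expand $\mathbf 1_X(v)=\sum_\xi a_\xi\zeta^{\xi\cdot v}$, where $\zeta$ is a primitive cube root of unity. Then $a_0=\theta$ and $\sum_\xi|a_\xi|^2\le1$, and $a_\xi=0$ unless $\xi$ is orthogonal to $\mathcal C$. Write

$$\hat\mu(\xi)=\sum_v\mu(v)\zeta^{\xi\cdot v}=\prod_i\hat\mu_i(\xi_i).$$

By Parseval's identity, $|\hat\mu_i(1)|^2+|\hat\mu_i(2)|^2=\chi_i$. The sum of $|\hat\mu(\xi)|^2$ over vectors with exactly $k$ nonzero coordinates is therefore at most $\chi^k/k!$. By the Cauchy–Schwarz inequality and (5),

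$$|\mu(X)-\theta|\le\Big(\sum_{k\ge d}\frac{\chi^k}{k!}\Big)^{1/2}\le\chi\Big(\frac{\chi^{d-2}e^\chi}{d!}\Big)^{1/2}\le\frac{\tau}{576}\le\frac{\theta\tau}{36}.$$

This proves (6). By symmetry, (6) also holds with $G^*$ in place of $F^*$.

*Step 3: splitting the first two sets.* Let $a$ be the largest integer with $2\cdot8^a\le3^{j-r}$. Choose disjoint sets $F_0',F_1'\subseteq(F^*)^j$, each a union of $8^a$ cosets. Choose $G_0',G_1'\subseteq(G^*)^j$ in the same way. Each has density $\theta=8^a3^{r-j}>1/16$.

Put $H'=(H^*)^j$. By (6) and Lemma 3.3(a),

$$P[F_x']P[G_y']\le\theta^2e^{\tau/18}\cdot(9/8)^je^{-\tau/18}\,P[H']=9^r8^{l}\,P[H'],$$

where $l=2a-j$. Equality holds for the uniform distribution. So all four triples $(F_x',G_y',H')$ are $9^r8^l$-tight.

*Step 4: splitting the third set.* We have $l=(\log_89-1)j-O(\log j)$, whereas $r=O(\log j)$. Fix $j$ so large that $2^l\ge2\cdot9^r$.

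Apply Lemma 3.3(b) to $l$ new pairs of records. This gives sets $F'',G''$ and $2^l$ disjoint sets, each of which completes them to an $8^{-l}$-tight triple. Let $H_0''$ and $H_1''$ be disjoint unions of $9^r$ of these sets each. Then $(F'',G'',H_z'')$ is $9^{-r}8^{-l}$-tight. The sets

$$F_x=F_x'\times F'',\qquad G_y=G_y'\times G'',\qquad H_z=H'\times H_z''$$

have the required properties. □

These six sets form one fixed finite object, which our reductions treat as a constant.

### 3.3. The Transfer Theorem

**THEOREM 3.5 (TRANSFER).** *Let $\phi,\gamma,\eta:\Omega\to\mathbb Z$ be bounded in absolute value by an integer $W\ge2$. There are $b=O(\log W)$ and $A,B\subseteq\Omega\times\{0,1\}^b$ such that $\mathrm{Safe}(A,B)$ holds if and only if*

$$\mathbf E[\phi]\,\mathbf E[\gamma]\le\mathbf E[\eta]\quad\text{for all product distributions on }\Omega.\tag{7}$$

*The number $b$ depends only on $W$. Membership of $(\omega,u)$ in $A$ and in $B$ is computable from $W$, $u$, $\phi(\omega)$, $\gamma(\omega)$, and $\eta(\omega)$ in time polynomial in $\log W$.*

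PROOF. Replace the three functions by

$$\phi+3W,\qquad \gamma+3W,\qquad \eta+3W(\phi+\gamma)+9W^2.$$

This leaves $\mathbf E[\eta]-\mathbf E[\phi]\mathbf E[\gamma]$ unchanged and puts all values in $[0,16W^2]$.

Let $a=\lceil\log(16W^2)\rceil$, and take $a$ copies of the cube in Lemma 3.4. For an integer $0\le x<2^a$ with binary digits $x_1,\dots,x_a$, let $F_{(x)}=F_{x_1}\times\dots\times F_{x_a}$. Define $G_{(x)}$ and $H_{(x)}$ likewise. Each of the three families consists of disjoint sets, and every triple $(F_{(x)},G_{(y)},H_{(z)})$ is 1-tight. Define

$$F=\{(\omega,u): u\in F_{(x)}\text{ for some }x<\phi(\omega)\},$$

and define $G$ from $\gamma$ and $H$ from $\eta$ in the same way.

For a product distribution on all the records, put

$$f=\max_xP[F_{(x)}],\qquad g=\max_yP[G_{(y)}],\qquad h=\min_zP[H_{(z)}].$$

Tightness gives $fg\le h$, and independence gives

$$P[F]\le f\,\mathbf E[\phi],\qquad P[G]\le g\,\mathbf E[\gamma],\qquad P[H]\ge h\,\mathbf E[\eta].$$

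Thus (7) implies that $P[F]P[G]\le P[H]$ always holds.

Conversely, make the new records uniform. By tightness, the sets within each family then have equal probability. The last three inequalities become equalities, and $fg=h>0$. Hence a violation of (7) yields $P[F]P[G]>P[H]$. Proposition 3.1 completes the proof. □

## 4. The Complexity of Testing Explicit Sets

In this section, $A,B\subseteq\{0,1\}^n$ are given by truth tables of length $N=2^n$. The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas on $\nu$ variables in time $2^{\delta\nu}$ times a polynomial [Impagliazzo and Paturi 2001].

**THEOREM 4.1.** *Assuming ETH, there is an $\varepsilon>0$ such that no deterministic algorithm decides $\mathrm{Safe}(A,B)$ in time $O(N^{\varepsilon\log\log N})$.*

Together with the upper bound of Evfimievski et al. [2010, Section 6.1], this places the complexity at $N^{\Theta(\log\log N)}$ under ETH. Before proving the theorem, we show that a privacy test can detect solutions of multilinear equations.

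**LEMMA 4.2.** *Let $K,L\ge2$ be integers. Let $M_1,\dots,M_J$ be multilinear integer polynomials in $k$ variables, bounded by $L$ in absolute value on $[0,1]^k$. There are sets $A,B$ on $2k+O(\log(kJKL))$ records such that:*

(a) *if the $M_i$ have a common zero in $[0,1]^k$, then $\mathrm{Safe}(A,B)$ fails;*

(b) *if $\mathrm{Safe}(A,B)$ fails, then some $p\in[0,1]^k$ has $|M_i(p)|<1/K$ for all $i$.*

*Each entry of the truth tables is computable in polynomial time from the values of the $M_i$ at two Boolean points.*

PROOF. Let $\Lambda=2JkL^2$. For $p,q\in[0,1]^k$, put

$$\Psi(p,q)=\Lambda\|p-q\|_2^2+\sum_iM_i(p)M_i(q),\qquad\Phi=2K^2\Psi-1.$$

A partial derivative of $M_i$ is a difference of two of its values, so it is bounded by $2L$. Hence $(M_i(p)-M_i(q))^2\le4kL^2\|p-q\|_2^2$. The identity $2xy=x^2+y^2-(x-y)^2$ now gives

$$2\Psi(p,q)\ge\sum_iM_i(p)^2.$$

Thus $\Phi(p,q)<0$ implies $|M_i(p)|<1/K$ for all $i$. At a common zero $p$, we have $\Phi(p,p)=-1$.

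It remains to express "$\Phi\ge0$" in the form (7). Let $y=(p,q)$ and $c=2K^2\Lambda$. The polynomial $\Phi(y)-c(\sum_i y_i)^2$ is multilinear. Let $\eta$ be its restriction to $\{0,1\}^{2k}$, and set

$$\phi(\omega)=c\sum_i\omega_i,\qquad\gamma(\omega)=-\sum_i\omega_i.$$

Under the prior $y$, we have $\mathbf E[\eta]-\mathbf E[\phi]\mathbf E[\gamma]=\Phi(y)$. All three functions take integer values bounded by a polynomial in $kJKL$. Apply Theorem 3.5. □

We must now store $\nu$ truth values in only $O(\nu/\log\nu)$ probabilities. Encoding an assignment by permutations, and enumerating the multiplicities of its symbols, are techniques from slightly superexponential lower bounds [Lokshtanov et al. 2018; Cygan et al. 2017]. The additional difficulty here is that a multilinear polynomial cannot test one variable for many different values. We get around this by reading each entry of a permutation from *all the other entries*.

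PROOF OF THEOREM 4.1. Take a 3-CNF formula on $\nu$ variables, with $\nu$ large. We may assume that it has $O(\nu^3)$ clauses, each with exactly three literals, possibly repeated. Put

$$\ell=\lfloor\tfrac14\log\nu\rfloor,\qquad m=4^\ell\le\sqrt\nu,\qquad t=\lceil\nu/(m\ell)\rceil.$$

Adding unused variables if necessary, arrange the variables into $t$ *blocks*. Each block consists of $m$ *words* of $\ell$ bits.

A *dictionary* assigns to each block $u$ a nondecreasing map $\lambda_u:[m]\to\{0,1\}^\ell$, where words are ordered lexicographically. A dictionary and permutations $\sigma_1,\dots,\sigma_t$ of $[m]$ describe the assignment whose word $i$ in block $u$ is $\lambda_u(\sigma_u(i))$. Every assignment has such a description, obtained by sorting each block. A nondecreasing map is determined by its multiplicities, so the number of dictionaries is at most

$$(m+1)^{2^\ell t}=2^{O(\nu^{3/4})}.$$

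Fix a dictionary. For $c\in[3]$, $u\in[t]$, and $i\in[m]$, introduce a variable $p^c_{u,i}\in[0,1]$, and write $x^c_{u,i}=m\,p^c_{u,i}$. Impose the equations

$$\prod_{i=1}^m(a-x^c_{u,i})=0\qquad(c\in[3],\ u\in[t],\ a\in[m]),\tag{8}$$

$$x^1_{u,i}-x^c_{u,i}=0\qquad(c\in\{2,3\},\ u\in[t],\ i\in[m]).\tag{9}$$

Next consider a clause whose $c$th literal refers to word $i_c$ of block $u_c$. For every $(a_1,a_2,a_3)\in[m]^3$ such that $\lambda_{u_c}(a_c)$ falsifies the $c$th literal for $c=1,2,3$, impose

$$\prod_{c=1}^3\ \prod_{i\ne i_c}(a_c-x^c_{u_c,i})=0.\tag{10}$$

There are polynomially many equations. Their left-hand sides are multilinear and bounded by $L=m^{3m}$. Apply Lemma 4.2 with $K=8^m$. The resulting sets $A,B$ use

$$n=6tm+O(m\log m+\log\nu)\le C_1\nu/\log\nu$$

records, for an absolute constant $C_1$.

Suppose that the formula is satisfiable. Take a dictionary and permutations describing a satisfying assignment, and set $x^c_{u,i}=\sigma_u(i)$. Equations (8) and (9) hold. In (10), the inner product indexed by $c$ is nonzero only if $a_c=\sigma_{u_c}(i_c)$. This cannot happen for all three values of $c$, because the clause is satisfied. Hence the pair built from this dictionary is unsafe.

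Conversely, suppose that some dictionary gives an unsafe pair. Then at some point all the left-hand sides are smaller than $8^{-m}$ in absolute value. By (8), for each $c$ and $u$, every $a\in[m]$ is within $1/8$ of one of the $m$ numbers $x^c_{u,i}$. Different values of $a$ require different indices $i$, so rounding these numbers gives a permutation. By (9), the three values of $c$ give the same permutation $\sigma_u$.

If the assignment so described falsified a clause, then (10) would be imposed with $a_c=\sigma_{u_c}(i_c)$. Each of its fewer than $3m$ factors would exceed $1/2$ in absolute value, so the product would exceed $8^{-m}$ in absolute value. This is a contradiction, and the formula is satisfiable.

We can therefore decide satisfiability by testing $2^{O(\nu^{3/4})}$ pairs, each constructed in time $2^n\mathrm{poly}(\nu)=2^{o(\nu)}$. A test running in time $O(N^{\varepsilon\log\log N})=O(2^{\varepsilon n\log n})$ would give total time $2^{\varepsilon C_1\nu+o(\nu)}$. For small $\varepsilon$, this contradicts ETH. □

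## 5. Privacy of Relational Queries

### 5.1. Boolean Combinations of Conjunctive Queries

**THEOREM 5.1.** *It is undecidable whether $A$ is private given $B$, where $A$ and $B$ are Boolean combinations of conjunctive queries over a given schema of unary and binary relations.*

We reduce from a problem about finite simple graphs. Let $t(\mathcal H;\mathcal G)$ be the probability that a uniformly random map from the vertices of $\mathcal H$ to those of $\mathcal G$ is a homomorphism.

**THEOREM 5.2** [Hatami and Norine 2011, Theorem 2.12]. *Given graphs $\mathcal H_i$ and integers $a_i$, it is undecidable whether $\sum_ia_i\,t(\mathcal H_i;\mathcal G)\ge0$ for every graph $\mathcal G$.*

By adding isolated vertices, assume that all the $\mathcal H_i$ have vertex set $[k]$, with $k\ge2$. For a graph $\Gamma$ on $k$ vertices, put

$$c(\Gamma)=\sum_ia_i\cdot\#\{\text{bijective homomorphisms }\mathcal H_i\to\Gamma\},$$

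and let $c_0\ge1$ be an integer bound on $|c|$. For $v\in V(\mathcal G)^k$, let $\mathcal G[v]$ be the graph on $[k]$ that joins $i$ and $j$ when $v_i$ and $v_j$ are adjacent. The average of $c(\mathcal G[v])$ over all $v$ is $k!\sum_ia_i\,t(\mathcal H_i;\mathcal G)$.

Call the instance *valid* if this average is nonnegative for every $\mathcal G$. A valid instance satisfies

$$\sum_{v\in V(\mathcal G)^k}c(\mathcal G[v])\,z_{v_1}\cdots z_{v_k}\ge0\tag{11}$$

for all nonnegative vertex weights $z$. For integer weights, replace each vertex $a$ by $z_a$ pairwise nonadjacent copies. The general case follows by homogeneity and continuity.

**The construction.** The schema has a unary relation $R$, binary relations $L_0,L_1$, and a flag $Q$. Intuitively, $L_1$ and $L_0$ list the edges and nonedges of a graph, and $R$ is a sample of its vertices.

A database is *proper* if $L_0$ and $L_1$ are irreflexive and disjoint. Two elements $a,b$ are *$e$-linked* if the database is proper and contains both $L_e(a,b)$ and $L_e(b,a)$. They are *linked* if they are 0-linked or 1-linked. A *clique* is a set whose distinct elements are pairwise linked; in particular, every singleton is a clique. Let $\mathcal G$ be the graph of 1-links, and define

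$$Z=\min\big(k+1,\ \text{largest size of a clique contained in }R\big).$$

If $Z=k$, let $V$ be the least value of $c(\mathcal G[I])$ over the $k$-element cliques $I\subseteq R$. Otherwise let $V=0$.

Both $Z$ and $V$ are determined by the answers to a finite list of conjunctive queries that does not depend on the domain. The list consists of three queries detecting that the database is improper, together with the queries

$$\exists x_1\cdots x_j\ \ \bigwedge_iR(x_i)\ \wedge\bigwedge_{i\ne i'}L_{\Gamma(i,i')}(x_i,x_{i'}),$$

where $1\le j\le k+1$ and $\Gamma$ ranges over adjacency matrices of graphs on $[j]$.

For a given prior, put

$$x=\mathbf E[Z],\qquad q=P[Q],\qquad \Delta=x^2-\mathbf E[Z(Z-1)].$$

With $w=c_0(2k(k+1)+1)$, define

$$\Theta=w(6x-q)^2+2c_0\Delta+\mathbf E[V].\tag{12}$$

The last term evaluates the graph inequality on the sample. The first term penalizes priors under which the sample is large. The middle term penalizes priors that concentrate on a few vertices or leave pairs unlinked.

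To make this precise, let $r_a=P[R(a)]$, $\lambda=\sum_ar_a$, and $\beta_1=\sum_ar_a^2$. Let $\beta_2$ be the expected number of ordered pairs of distinct elements of $R$ that are not linked. The next lemma is a quantitative form, for small samples, of the bound "variance at most mean" for configuration functions (cf. Boucheron et al. [2000]).

**LEMMA 5.3.** *If $\lambda\le1/2$, then $\Delta\ge\beta_1+\beta_2/2$.*

PROOF. Let $Y=|R|$ and $X=Y(Y-1)-Z(Z-1)$. Since $R$ contains a clique of size $Z$, at most $X$ ordered pairs of its distinct elements are unlinked. Hence $\mathbf E[X]\ge\beta_2$.

If $Y>Z$, then $Z\ge1$ and $Y\ge2$. So in all cases $X=(Y-Z)(Y+Z-1)\ge2(Y-Z)$. It follows that

$$x^2=(\lambda-\mathbf E[Y-Z])^2\ge\lambda^2-\lambda\,\mathbf E[X].$$

By independence, $\mathbf E[Y(Y-1)]=\lambda^2-\beta_1$. Therefore

$$\mathbf E[Z(Z-1)]=\lambda^2-\beta_1-\mathbf E[X].\tag{13}$$

Subtracting gives $\Delta\ge\beta_1+(1-\lambda)\mathbf E[X]$. □

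**LEMMA 5.4.** *If the instance is valid and $\lambda\le1/2$, then $\mathbf E[V]\ge-2c_0\beta_1-c_0\beta_2$.*

PROOF. Let $V'=c(\mathcal G[R])$ when $|R|=k$, and $V'=0$ otherwise. We have $V=V'$ whenever $R$ is a clique, and $R$ fails to be a clique with probability at most $\beta_2/2$. Hence $\mathbf E[V]\ge\mathbf E[V']-c_0\beta_2$.

Now condition on $L_0$ and $L_1$. This fixes $\mathcal G$ and does not affect the distribution of $R$. Put $z_a=r_a/(1-r_a)\le2r_a$, so that $\sum_az_a\le1$. The conditional expectation of $V'$ is

$$\frac{P[R=\varnothing]}{k!}\sum_{v\text{ injective}}c(\mathcal G[v])\,z_{v_1}\cdots z_{v_k}.$$

The tuples with a repeated entry have total weight at most $\binom k2\sum_az_a^2\le4\binom k2\beta_1$. By (11), the displayed quantity is at least $-4c_0\binom k2\beta_1/k!\ge-2c_0\beta_1$. □

PROOF OF THEOREM 5.1. We first show that the instance is valid if and only if $\Theta\ge0$ for all domains and priors.

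Suppose that it is valid. If $\lambda\le1/2$, the two lemmas give $2c_0\Delta+\mathbf E[V]\ge0$. If $\lambda>1/2$, then

$$x\ge P[R\ne\varnothing]\ge1-e^{-1/2}>1/3.$$

Thus $6x-q\ge1$, and $\Theta\ge w-2c_0k(k+1)-c_0=0$.

Suppose instead that the average of $c(\mathcal G_0[v])$ is $-\delta<0$ for some graph $\mathcal G_0$. Replace every vertex by the same number of pairwise nonadjacent copies, and use the resulting $d$ vertices as the domain. With probability 1, let $L_1$ consist of the adjacent pairs and $L_0$ of the other pairs of distinct vertices. Fix $0<\lambda\le1/6$ and put $r_a=\lambda/d$ for every $a$. Since $x\le\lambda$, we may choose $q=6x$.

Now $Z=\min(Y,k+1)$, so $X$ vanishes unless $Y\ge k+2$. Hence $X\le Y(Y-1)\cdots(Y-k-1)$, and the expectation of this product is at most $\lambda^{k+2}$. By (13),

$$\Delta\le\lambda^2/d+\lambda^{k+2}.$$

As $d\to\infty$, we have $P[Y=k]\to e^{-\lambda}\lambda^k/k!$. Given $Y=k$, the sample is a uniformly random $k$-set, and the mean of $V$ tends to $-\delta$. Consequently

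$$\limsup_{d\to\infty}\Theta\le2c_0\lambda^{k+2}-\delta e^{-\lambda}\lambda^k/k!,$$

which is negative for small $\lambda$. This proves the equivalence.

Next put $\alpha=36w+2c_0$, regard $Q$ as a 0–1 variable, and set

$$\phi=\alpha Z+wQ,\qquad\gamma=-(Z+Q),\qquad\eta=V-2c_0Z(Z-1)-(\alpha+13w)ZQ.$$

Since $Q$ is independent of $Z$, we have $\mathbf E[\eta]-\mathbf E[\phi]\mathbf E[\gamma]=\Theta$. These functions are integer-valued, with a bound $W$ that does not depend on the domain.

Apply Theorem 3.5, treating the additional records as flags. It yields one computable pair $A,B$ of Boolean combinations of flags and the listed conjunctive queries. For this pair, $A$ is private given $B$ exactly when the instance is valid.

Finally, replace each flag by a query $\exists y\,U(y)$ on its own fresh unary relation $U$. Over any nonempty domain, these events are independent of one another and of the other relations, and they can have arbitrary probabilities. The replacement therefore preserves the answer. □

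### 5.2. Safe Disclosures Versus Total Breaches

The violations constructed above may be very small, so one might hope that an approximate form of privacy is decidable. With negated atoms, this hope fails as well.

Say that $B$ *totally breaches* $A$ if, for every $\varepsilon>0$, there are a finite domain and a product distribution with $P[B]>0$ such that

$$P[A]\le\varepsilon\qquad\text{and}\qquad P[A\mid B]\ge1-\varepsilon.$$

If $A$ and $\neg B$ are unions of conjunctive queries, then $A$ is always private given $B$. This is the inequality of Harris [1960]; see also Evfimievski et al. [2010, Corollary 5.12]. The next theorem concerns the same setting with negated atoms allowed.

**THEOREM 5.5.** *Let $A$ and $\neg B$ range over unions of conjunctive queries with negation, on schemas that may contain flags. No algorithm accepts all pairs in which $A$ is private given $B$ and rejects all pairs in which $B$ totally breaches $A$.*

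PROOF. It is undecidable whether a relational sentence $\forall\bar x\,\exists\bar y\,\psi(\bar x,\bar y)$, with $\psi$ quantifier-free and without equality, has a finite nonempty model. This is the theorem of Trakhtenbrot [1950] in Skolem normal form; see Börger et al. [1997].

Given such a sentence, with $|\bar x|=k$, add unary relations $D,U_1,U_2$ and a relation $C$ of arity $k+1$. Define three properties:

- $F$: no element satisfies both $U_1$ and $U_2$, and $C$ is empty.
- $G$: each element of $D$ satisfies at least one of $U_1,U_2$, and $C(\bar x,i)$ holds for all $\bar x,i$ from $D$.
- $H$: each element of $D$ satisfies exactly one of $U_1,U_2$, and $\psi(\bar x,\bar y)\Rightarrow\neg C(\bar x,i)$ holds for all $\bar x,\bar y,i$ from $D$.

Putting $\psi$ in disjunctive normal form shows that $\neg F$, $\neg G$, and $\neg H$ are unions of conjunctive queries with negation. So are the queries $A$ and $\neg B$ defined by (3).

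*Suppose that the sentence has no finite model.* Take any domain and prior, and condition on $D$ and the relations of $\psi$. Call a tuple $\bar x$ from $D$ *witnessed* if $\psi(\bar x,\bar y)$ holds for some $\bar y$ from $D$.

Each of $F,G,H$ is now a Cartesian product. It has one factor for each pair $(U_1(i),U_2(i))$ and one for each record of $C$. The probabilities $f,g,h$ of corresponding factors satisfy $fg\le\kappa h$, with $\kappa$ as in the following table. Here $r$ is the probability of the record in question.

| Factor | Reason | $\kappa$ |
|---|---|---|
| Pair with $i\in D$ | Lemma 3.3(a) | $9/8$ |
| $C(\bar x,i)$ within $D$, $\bar x$ witnessed | $f=h=1-r,\ g=r$ | $1$ |
| $C(\bar x,i)$ within $D$, $\bar x$ not witnessed | $f=1-r,\ g=r,\ h=1$ | $1/4$ |
| Any other factor | $g=h=1$ | $1$ |

If $D$ is nonempty, some tuple is not witnessed, and it contributes $|D|$ factors of the third kind. Whether or not $D$ is empty, the product of the constants is therefore at most $(9/32)^{|D|}\le1$.

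Thus $P[F]P[G]\le P[H]$ holds conditionally. The conditional probability of $F$ does not depend on the relations that were fixed, so averaging gives the same inequality unconditionally. By Proposition 3.1, $A$ is private given $B$.

*Suppose that the sentence has a finite model.* Since equality is absent, duplicating elements gives models of every large size $d$. Let $D$ be the whole domain and let the relations of $\psi$ form such a model, with probability 1. Give each record of $U_1$ and $U_2$ probability $1-\delta$, where $\delta=d^{-2/3}$. Give each record of $C$ probability $1-d^{-k-2}$. Then $P[F]>0$, and as $d\to\infty$,

$$P[G]=(1-\delta^2)^d(1-d^{-k-2})^{d^{k+1}}\to1,$$

$$\frac{P[H]}{P[F]}=\Big(\frac{2-2\delta}{2-\delta}\Big)^d\le e^{-d\delta/2}\to0.$$

Given $0<\varepsilon<1$, assign the flags $S,T$ probabilities $s=\varepsilon/3$ and $t=1-\varepsilon/3$. By (4), for large $d$,

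$$P[A]\le1-(1-s)\,t\,P[G]\le\varepsilon,$$

$$P[A\mid B]=\frac{(1-t)P[F]}{(1-t)P[F]+tP[H]}\ge1-\varepsilon.$$

So $B$ totally breaches $A$. An algorithm as in the statement would therefore decide finite satisfiability. □

Theorem 5.5 applies to every privacy requirement that follows from Definition 2.2 and excludes total breaches. One example is the absence of upward $\rho_1$-to-$\rho_2$ breaches [Evfimievski et al. 2003] under product priors, for fixed $0<\rho_1<\rho_2<1$. Another is the bound $P[A\mid B]\le K\,P[A]$ for a fixed $K\ge1$.

**COROLLARY 5.6.** *For each of the query classes in Theorems 5.1 and 5.5, the private pairs are not recursively enumerable. Hence no sound system of finite, mechanically checkable certificates covers all of them. There is also no computable bound on the smallest domain over which a nonprivate pair is unsafe.*

PROOF. By continuity, a violation of (1) can be witnessed by rational record probabilities. The nonprivate pairs are therefore recursively enumerable, and if the private pairs were too, privacy would be decidable. A computable bound on the domain would also give a decision procedure, because safety over a fixed domain is decidable. □

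*Remark 5.7.* Perfect secrecy is decidable for both classes, and more generally for Boolean combinations of existential sentences. Suppose that a record is critical for both $A$ and $B$, as shown by four databases. Keep the elements of that record and, in each database, one witness for each existential sentence that it satisfies. Restricting the four databases to these elements changes no truth value. So the criterion of Miklau and Suciu needs to be checked only on domains of computably bounded size. Undecidability arises from replacing equality by inequality in (1).

## 6. Conclusion

Allowing a user to lose confidence makes privacy more permissive than perfect secrecy, and we have determined what this costs when records are independent. For explicit sets, the cost of a test rises from polynomial to $N^{\Theta(\log\log N)}$, assuming ETH. For Boolean combinations of conjunctive queries over all finite domains, the problem passes from decidable to undecidable. An auditor who certifies such queries for all domains must rely on incomplete criteria.

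Two questions remain open. Our lower bound for explicit sets uses very small violations, and we do not know whether the largest ratio $P[A\mid B]/P[A]$ can be approximated within a constant factor in time polynomial in $N$. We also do not know whether privacy is decidable when $A$ is a single conjunctive query and $B$ is a Boolean combination of conjunctive queries.
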